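\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Consistency and Asymptotic Normality of
Regularized 2SLS in Social Interaction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social interaction model supplies infinitely many instruments. Tchuente (2019)
uses all of them in regularized two-stage least squares (2SLS) estimators, and his
main result is that these estimators are consistent and asymptotically normal. I
give a short, self-contained proof. It rests on two elementary lemmas and one
second-moment identity. The simpler argument also gives a stronger result. The
condition $\alpha^2\sqrt n\to\infty$ on the regularization parameter is relaxed to
$n\alpha\to\infty$ for the Tikhonov and Landweber-Fridman estimators, and to
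$n\alpha^2\to\infty$ for principal components. The preliminary estimator of the
error correlation only needs to be consistent.
\end{abstract}

\section{Introduction}

This paper studies the large-sample behavior of regularized 2SLS in a network model
with group fixed effects and spatially correlated errors. Every spatial lag of the
exogenous variables is a valid instrument in this model. The instruments are
therefore numerous, and they can be almost collinear.

Liu and Lee (2010) let the number of instruments grow with the sample size $n$ and
describe the resulting bias of 2SLS. For independent observations, Carrasco (2012)
keeps all the instruments and replaces the first-stage projection by a regularized
matrix $P$, governed by a parameter $\alpha\to0$. Tchuente (2016, 2019) carries her
estimators over to networks. The main theorem of Tchuente (2019), his
Proposition~4, gives consistency when $\alpha\sqrt n\to\infty$ and asymptotic
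normality when $\alpha^2\sqrt n\to\infty$. Its proof goes through five lemmas. They
bound traces, bilinear forms, quadratic forms and the effect of the preliminary
estimator separately, and they import the key properties of $P$ from Lemmas 4 and 5
of Carrasco (2012).

I prove the theorem without any of these lemmas. Two observations shorten the work.
First, in a network model the best instrument is an \emph{exact} linear combination
of the available ones, and the smoothness assumption bounds the norm of the
coefficients. The regularization error then reduces to a scalar inequality, with no
comparison between sample and population eigenvalues or eigenvectors. Second, after
multiplication by $P^{1/2}$, each noise term has squared length of order $\tr P$,
whatever bounded spatial filter it has passed through. One identity thus handles
endogeneity, spatial correlation and the preliminary estimator. Apart from standard
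linear algebra and probability inequalities, the only outside result is the central
limit theorem for independent variables.

The tools are not new. The split of the regressors into signal and noise is standard
(Donald and Newey (2001)). Liu and Lee (2010) bound quadratic forms in a projection
by the Cauchy-Schwarz inequality, and the use of $P^{1/2}$ adapts their device to a
matrix that is not idempotent. The scalar inequalities in Lemma~1 and the Picard
criterion behind Lemma~2 belong to the theory of inverse problems (Engl, Hanke and
Neubauer (1996)). In kernel regression it is customary to treat the trace of the
smoother as an effective dimension, and to read a smoothness condition as a bound on
a Hilbert norm (Caponnetto and De Vito (2007)). Tchuente (2019) applies the
Cayley-Hamilton theorem to identification, and I borrow it for estimation. With
finitely many instruments, Kelejian and Prucha (1998) already need only a consistent
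preliminary estimator.

More recent papers treat neighboring questions. Farbmacher et al.\ (2024) study a
ridge first stage for independent data by random matrix methods. Wang and Jadbabaie
(2025) analyze weak identification in dense networks, and Niu and Xu (2026) allow for
unknown network weights. Both of these use a fixed number of instruments.

Section 2 sets out the model. Section 3 defines the estimators and states the
results, and Section 4 gives closing remarks. Complete proofs are in the Appendix.

\section{The Model}

There are $n$ individuals, divided into $\bar r$ groups. Their outcomes satisfy
\begin{equation}\label{model}
Y=\lambda_0WY+X\beta_0+\iota\gamma_0+u,\qquad u=\rho_0Mu+\varepsilon .
\end{equation}
The known, nonrandom matrices $W$ and $M$ are block diagonal, with one block per
group. The $n\times k$ matrix $X$ holds own and contextual characteristics, $\iota$
is the $n\times\bar r$ matrix of group indicators, and $\gamma_0$ is the vector of
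fixed effects. The number of groups may grow with $n$. The parameter of interest is
$\delta_0=(\lambda_0,\beta_0')'$, the coefficient of $Z=[WY,X]$.

Let $S=I-\lambda_0W$ and $R=I-\rho_0M$, both invertible. Solving (\ref{model}) gives
\[
Z=\bar Z+[\,WS^{-1}R^{-1}\varepsilon,\ 0\,],\qquad
\bar Z=[\,WS^{-1}(X\beta_0+\iota\gamma_0),\ X\,].
\]
Let $J$ be the orthogonal projector onto the orthogonal complement of the columns of
$[\iota,M\iota]$. The best instrument is $f=JR\bar Z$, with columns $f_a$ and entries
$f_{ia}$. It is unknown. The available instruments are the columns of
\[
Q=J[Q_0,MQ_0],\qquad Q_0=[X,WX,W^2X,\dots,W\iota,W^2\iota,\dots].
\]

\section{Estimation of the Network Model}

\subsection{The Regularized Estimators}

Instrument $s$ receives a weight $\pi_s>0$. The space $l^2(\pi)$ has inner product
$\langle g,g^*\rangle=\sum_s\pi_sg_sg^*_s$ and norm $\|\cdot\|_\pi$. As in Tchuente
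(2019, Section 3.3), the entries of $Q$ are uniformly bounded, and I take the weights
to have bounded total mass, as in his example. I use only the consequence that the
rows $Q_i$ of $Q$ satisfy $\|Q_i\|_\pi^2\le\kappa$ for a constant $\kappa$. For
$g\in l^2(\pi)$, the corresponding combination of instruments is
\[
Gg=(\langle Q_1,g\rangle,\dots,\langle Q_n,g\rangle)'.
\]

Let $\Gamma$ be the $n\times n$ matrix with entries $\langle Q_i,Q_l\rangle/n$. Denote
its eigenvalues by $\hat\nu_1\ge\dots\ge\hat\nu_n\ge0$ and its orthonormal
eigenvectors by $\psi_j$. The regularized projection is $P=\sum_jq_j\psi_j\psi_j'$,
where $q_j=0$ if $\hat\nu_j=0$, and otherwise $q_j$ is one of the following.
\begin{itemize}
\item \textbf{Tikhonov (T):} $q_j=\hat\nu_j^2/(\hat\nu_j^2+\alpha)$.
\item \textbf{Landweber-Fridman (LF):} $q_j=1-(1-c\hat\nu_j^2)^{1/\alpha}$, where the
constant $c>0$ satisfies $c\hat\nu_1^2\le1$.\footnote{Tchuente requires $c\nu_1^2<1$,
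where $\nu_1$ is the population eigenvalue defined below, and estimates $\nu_1$ by
$\hat\nu_1$. The two coincide when $X$ is fixed. For random $X$ it is enough that
$c\hat\nu_1^2\le1$ with probability tending to one: the exceptional event depends only
on $X$, and switching to T on it changes no limit.}
\item \textbf{Principal components (PC):} $q_j=1$ if $j\le1/\alpha$, and $q_j=0$
otherwise.
\end{itemize}
For LF and PC, $1/\alpha$ is a positive integer.

Given a preliminary estimator $\tilde\rho$, put $\tilde R=I-\tilde\rho M$. The
regularized 2SLS estimator is
$\hat\delta=(Z'\tilde R'P\tilde RZ)^{-1}Z'\tilde R'P\tilde RY$. Since $JQ=Q$, we have
$P=JP=PJ$. Hence $P\tilde R\iota=0$ and
\begin{equation}\label{error}
\hat\delta-\delta_0=(Z'\tilde R'P\tilde RZ)^{-1}Z'\tilde R'P\tilde Ru .
\end{equation}

\subsection{Consistency and Asymptotic Normality}

The covariance operator of the instruments and their covariance with $f_a$ are
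\[
Kg=\frac1n\sum_{i=1}^nE\big(Q_i\langle Q_i,g\rangle\big),\qquad
b_a=\frac1n\sum_{i=1}^nE(Q_if_{ia}).
\]
The operator $K$ is self-adjoint and nonnegative, with trace at most $\kappa$. Let
$\nu_1\ge\nu_2\ge\dots$ be its positive eigenvalues and $\phi_j$ the associated
orthonormal eigenvectors. The assumptions are numbered as in Tchuente (2019), and $C$
denotes constants that do not depend on $n$.

\medskip\noindent\textbf{Assumption 1.} Given $X$, the $\varepsilon_i$ are i.i.d.\
with mean zero, variance $\sigma^2>0$ and $E(|\varepsilon_i|^3\mid X)\le C$.

\medskip\noindent\textbf{Assumption 2.} The absolute row and column sums of $W$, $M$,
$S^{-1}$ and $R^{-1}$ are at most $C$.

\medskip\noindent\textbf{Assumption 3.} $f'f/n$ converges in probability to a finite,
nonsingular, nonrandom matrix $H$.

\medskip\noindent\textbf{Assumption 4.} (i) The entries of $X$ and $\gamma_0$ are
bounded by $C$ in absolute value. (ii) For some $\omega\ge1/2$ and every $a$,
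\[
\sum_j\frac{\langle b_a,\phi_j\rangle^2}{\nu_j^{2\omega+1}}\le C .
\]

This wording makes three conventions of the original explicit. First,
homoscedasticity holds conditionally on $X$, as the variance formula requires. Second,
Tchuente writes $K$ and $b_a$ as the moments of a single observation, with no
dependence on $i$ or $n$. In that case the averages above equal his moments, and
Assumption 4(ii) is exactly his. Third, the fixed effects are bounded. The proof of
his Lemma~3 uses a bound on them tacitly, and the theorem is false if they are left
unrestricted (see the remark that ends the Appendix). His moment of order above four,
his rank conditions on $X$ and his condition $\sup\|\lambda_0W\|<1$ are not needed for
the following result.

\begin{prop}\label{main}
Let $h=\sqrt\alpha$ for T and LF, and $h=\alpha$ for PC. Suppose that Assumptions
1--4 hold, $\tilde\rho\to\rho_0$ in probability and $\alpha\to0$.
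\begin{enumerate}
\item If $nh\to\infty$, then $\hat\delta\to\delta_0$ in probability.
\item If $h\sqrt n\to\infty$, then
$\sqrt n(\hat\delta-\delta_0)\overset{d}{\to}\mathcal N(0,\sigma^2H^{-1})$.
\end{enumerate}
\end{prop}

For $\alpha\le1$ we have $nh\ge\alpha\sqrt n$ and $h\sqrt n\ge\alpha^2\sqrt n$. So
Proposition~\ref{main} contains both parts of Proposition~4 of Tchuente (2019), for
all three estimators. For T and LF its conditions read $n\sqrt\alpha\to\infty$ and
$n\alpha\to\infty$, which are those of Carrasco (2012) for independent data.
Tchuente attributes his stricter conditions to the spatial structure. They come from
the method of proof: his Lemma~2 bounds by $O_p(1/\alpha^2)$ quadratic forms that are
$O_p(1/h)$.

One may prefer to define $K$ as a limit in $n$ and to assume that $f$ is approximated
by the instruments. The same proof covers this formulation, which needs no condition
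on $K$ at all.

\begin{prop}\label{variant}
In Proposition~\ref{main}, Assumption 4(ii) can be replaced by the following
condition: for each $a$ and $\eta>0$ there are $g_n$, with $\|g_n\|_\pi$ bounded in
$n$, such that $\|f_a-Gg_n\|\le\eta\sqrt n$ with probability tending to one.

This condition holds if the absolute row sums of $\lambda_0W$ are at most some
$\theta<1$, the weight of each instrument does not depend on $n$, and either $\bar r$
is fixed or each block of $W$ has constant row sums.
\end{prop}

\section{Conclusion}

The first-order theory of regularized 2SLS in network models uses three properties of
$P$: it lies between $0$ and $I$, it nearly preserves the best instrument, and its
trace is small. A trace of order $o(n)$ gives consistency, and a trace of order
$o(\sqrt n)$ gives the centered normal limit. Spatial dependence affects only the
constants in the bounds, so it calls for no additional regularization.

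\appendix

\section{Appendix: Notation}

For a vector or matrix, $\|A\|=(\tr A'A)^{1/2}$. The spectral norm is $\|B\|_2$, so
that $\|AB\|\le\|A\|\,\|B\|_2$. The square of $\|B\|_2$ is at most the largest
absolute row sum times the largest absolute column sum. Hence $W$, $M$, $R$, $S^{-1}$,
$R^{-1}$ and any fixed product of them have bounded spectral norm. With Assumption
4(i), this gives $\|\bar Z\|\le C\sqrt n$ and $\|f\|\le C\sqrt n$. The matrices $P$,
$\bar Z$ and $f$ are functions of $X$ alone.

\section{Appendix: Lemmas}

\noindent\textbf{Lemma 1.} \emph{We have $0\le P\le I$, $\tr P\le C/h$, and
$\|(I-P)Gg\|^2\le Cnh\|g\|_\pi^2$ for every $g\in l^2(\pi)$.}

\medskip\noindent\textbf{Proof of Lemma 1.} For $v\in\mathbb R^n$, the Cauchy-Schwarz
inequality gives
$(v'Gg)^2=\langle\sum_iv_iQ_i,g\rangle^2\le n\,(v'\Gamma v)\|g\|_\pi^2$. Taking
$v=(I-P)w$ and maximizing over unit vectors $w$,
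\[
\|(I-P)Gg\|^2\le n\|g\|_\pi^2\max_j\hat\nu_j(1-q_j)^2 .
\]
It therefore suffices to check that
\begin{equation}\label{filter}
0\le q_j\le1,\qquad \sum_jq_j\le C/h,\qquad \hat\nu_j(1-q_j)\le Ch .
\end{equation}
Note that $\sum_j\hat\nu_j=\tr\Gamma\le\kappa$. For PC, (\ref{filter}) holds because
$\hat\nu_j\le\kappa/j\le\kappa\alpha$ when $j>1/\alpha$.

For T and LF, put $x=\sqrt c\,\hat\nu_j/h$, with $c=1$ for T. For T,
$1-q_j=1/(1+x^2)$. For LF, $1-q_j=(1-\alpha x^2)^{1/\alpha}$, which lies between
$\max(0,1-x^2)$ and $e^{-x^2}\le1/(1+x^2)$. In both cases
\[
0\le q_j\le\min(1,x^2)\le x,\qquad x(1-q_j)\le\frac{x}{1+x^2}\le\frac12 ,
\]
and (\ref{filter}) follows. \hfill$\square$

\bigskip\noindent\textbf{Lemma 2.} \emph{Under Assumption 4(ii), for each $a$ there is
a $g$ with $\|g\|_\pi\le C$ such that $f_a=Gg$ almost surely.}

\medskip\noindent\textbf{Proof of Lemma 2.} Fix $n$. By the Cayley-Hamilton theorem,
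$S^{-1}$ is a polynomial in $W$. Thus each column of $f=J\bar Z-\rho_0JM\bar Z$ is a
finite combination of columns of $Q$ with nonrandom coefficients. That is, $f_a=Gg$
for a nonrandom $g$. The identity $E\|Gv\|^2=n\langle v,Kv\rangle$ shows that $Gv=0$
almost surely for each $v\in\ker K$, so we may take $g$ orthogonal to $\ker K$. Now
$b_a=Kg$, so $\langle b_a,\phi_j\rangle=\nu_j\langle g,\phi_j\rangle$ and
\[
\|g\|_\pi^2=\sum_j\frac{\langle b_a,\phi_j\rangle^2}{\nu_j^2}
\le\kappa^{2\omega-1}\sum_j\frac{\langle b_a,\phi_j\rangle^2}{\nu_j^{2\omega+1}}\le C .
\tag*{$\square$}
\]

\section{Appendix: Proofs of propositions}

\noindent\textbf{Proof of Proposition \ref{main}.} The two lemmas give
$\|(I-P)f\|^2\le Cnh$ and $|f_{ia}|=|\langle Q_i,g\rangle|\le C$. In particular,
\begin{equation}\label{approx}
\|(I-P)f\|=o_p(\sqrt n),\qquad \max_{i,a}|f_{ia}|=o_p(\sqrt n).
\end{equation}
If $A$ is a function of $X$ and $B$ is nonrandom with $\|B\|_2\le C$, then
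$E(\|AB\varepsilon\|^2\mid X)=\sigma^2\|AB\|^2\le C\|A\|^2$. By Markov's inequality,
\begin{equation}\label{moment}
\|AB\varepsilon\|=\|A\|\,O_p(1).
\end{equation}
Let $d=\tilde\rho-\rho_0=o_p(1)$, so that $\tilde R=R-dM$. The scalar $d$ is always
factored out before (\ref{moment}) is applied, so it may depend on $\varepsilon$ in
any way. Write $\tilde RZ=F+V$, where $F=\tilde R\bar Z$.

\medskip\noindent\emph{Noise.} We have $V=[(R-dM)WS^{-1}R^{-1}\varepsilon,\ 0]$ and
$\tilde Ru=\varepsilon-dMR^{-1}\varepsilon$. Apply (\ref{moment}) with $A=P^{1/2}$,
for which $\|A\|^2=\tr P\le C/h$. This gives
\begin{equation}\label{noise}
\|P^{1/2}V\|+\|P^{1/2}\tilde Ru\|=O_p(h^{-1/2}).
\end{equation}

\noindent\emph{Signal.} Since $P=PJ$,
\[
JF=f-dJM\bar Z,\qquad PF=f-(I-P)f-dPM\bar Z .
\]
By (\ref{approx}), both matrices are within $o_p(\sqrt n)$ of $f$. Hence
$F'PF=(JF)'(PF)=nH+o_p(n)$. Next, expand $(PF)'(\varepsilon-dMR^{-1}\varepsilon)$
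into six terms. One is $f'\varepsilon$. Another is $-f'(I-P)\varepsilon$, which is
$o_p(\sqrt n)$ by (\ref{approx}) and (\ref{moment}). Each of the other four is $d$ or
$d^2$ times a vector that is $O_p(\sqrt n)$ by (\ref{moment}). Hence
$F'P\tilde Ru=f'\varepsilon+o_p(\sqrt n)$.

\medskip\noindent\emph{The two limits.} The terms containing $V$ are bounded by the
Cauchy-Schwarz inequality, using (\ref{noise}) and $\|P^{1/2}F\|=O_p(\sqrt n)$. We
obtain
\begin{align*}
Z'\tilde R'P\tilde RZ&=nH+o_p(n)+O_p\big(\sqrt{n/h}+1/h\big),\\
Z'\tilde R'P\tilde Ru&=f'\varepsilon+o_p(\sqrt n)+O_p(1/h).
\end{align*}
If $nh\to\infty$, the first line is $n(H+o_p(1))$, which is invertible with
probability tending to one. The second line is $o_p(n)$, because
$f'\varepsilon=O_p(\sqrt n)$. Part 1 now follows from (\ref{error}). If
$h\sqrt n\to\infty$, the same two lines give
\[
\sqrt n(\hat\delta-\delta_0)=H^{-1}f'\varepsilon/\sqrt n+o_p(1).
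\]

It remains to apply the central limit theorem, which I use in the Berry-Esseen form
(Feller (1971), Section XVI.5). If the $\xi_i$ are independent and centered, with
variances summing to one, then the distribution function of $\sum_i\xi_i$ is uniformly
within $C\sum_iE|\xi_i|^3$ of the standard normal one. Fix $t\ne0$ and let $w=ft$, so
that $\|w\|^2/n\to t'Ht>0$ in probability. Given $X$, take
$\xi_i=w_i\varepsilon_i/(\sigma\|w\|)$. The distance is at most
$C\max_i|w_i|/\|w\|$, which is $o_p(1)$ by (\ref{approx}). It is also at most one, so
its expectation tends to zero. Thus
$t'f'\varepsilon/\sqrt n\overset{d}{\to}\mathcal N(0,\sigma^2t'Ht)$ for every $t$,
and part 2 follows. \hfill$\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{variant}.} Assumption 4(ii) was
used only to obtain (\ref{approx}). Under the new condition and by Lemma~1, with
probability tending to one,
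\[
\|(I-P)f_a\|\le\eta\sqrt n+C\sqrt{nh}\,\|g_n\|_\pi,\qquad
\max_i|f_{ia}|\le\eta\sqrt n+\sqrt\kappa\,\|g_n\|_\pi .
\]
Since $\eta$ is arbitrary, (\ref{approx}) holds.

For the second statement, the columns of $JRX$ are fixed combinations of fixed
instruments. With $m=X\beta_0+\iota\gamma_0$, the remaining column of $f$ is
\[
f_1=JR\sum_{l=0}^{L-1}\lambda_0^lW^{l+1}m+JR(\lambda_0W)^LWS^{-1}m .
\]
The last term has norm at most $C\theta^L\sqrt n$, which is below $\eta\sqrt n$ for a
large fixed $L$. The sum combines a fixed finite set of instruments with bounded
coefficients, so it equals $Gg_n$ with $\|g_n\|_\pi$ bounded. Indeed, either $\bar r$
is fixed, or the row sums are constant within groups and then
$JW^l\iota=JMW^l\iota=0$. \hfill$\square$

\bigskip\noindent\textbf{Remark (the fixed effects must be restricted).} Take
identical groups with fixed $X$, $M=W$, $JW^2\iota\ne0$ and $\lambda_0=\rho_0=0$. Use
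the T estimator with $\tilde\rho=n^{-1/2}$, and let $\gamma_0=\tau\gamma$ for a
nonconstant vector $\gamma$. Since $JW\iota=0$, the matrix $f$ does not depend on
$\tau$, and neither does any hypothesis other than the bound on $\gamma_0$. In
(\ref{error}), $\tau$ enters only through the term $-\tau\tilde\rho JW^2\iota\gamma$
in the first column of $J\tilde RZ$. This vector differs across groups, so it is
outside the column space of $J\tilde RX$. Moreover, $P$ is positive definite on the
span of the instruments. For fixed $n$, partitioned regression therefore gives
$\hat\lambda\to0$ as $\tau\to\infty$. If $\tau$ grows fast enough with $n$, then
$\sqrt n\,\hat\lambda\to0$ in probability, and the normal limit fails.

\end{document}
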